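# The Downlink Divergence of Stochastic Federated Learning: Sharp Bounds for Block-Wise Minimal Random Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** In stochastic federated learning with bi-directional compression, the downlink cost is governed by the KL-divergence between the aggregated model and a client's prior. Egger et al. (2025a) bounded this divergence for a single Bernoulli parameter sent by minimal random coding (MRC). We treat the whole model, encoded in blocks of any size with any number of candidates. For one parameter, our bound removes all of their MRC error terms and, under private randomness, reduces the sampling term by at least the number of clients. For $d$ parameters and private randomness, we also prove a matching lower bound. When the parameters are bounded away from $0$ and $1$, the two bounds determine the divergence up to a factor $1+O(\sqrt{\ln(4/\delta)/d})$ with probability $1-\delta$. The main tool is a new entropy inequality for the dependent coordinates of an MRC sample. Its constant is bounded independently of the block size and the number of candidates, and has the optimal order.

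## 1 Introduction

In stochastic federated learning (FL), models are probability distributions. Clients train local distributions, and a federator averages samples from them (Isik et al., 2023). Minimal random coding (MRC) conveys such a sample by pointing to one of several candidates drawn from a prior known to both parties (Havasi et al., 2019; Isik et al., 2024). To first order, the cost per sample is the KL-divergence between the target and the prior (Chatterjee & Diaconis, 2018).

The BiCompFL scheme of Egger et al. (2025a) uses MRC in both directions. Its downlink target is therefore an average of uplink samples, and the downlink divergence is random. Their main result, Theorem 1, bounds this divergence with high probability. That bound is one-sided, does not improve with the number of clients, and contains error terms that are small only for many candidates. It also covers only one scalar parameter, whereas the scheme encodes blocks of parameters jointly. Joint encoding makes the coordinates of a sample dependent, even though the prior and the target are product distributions.

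This leads to our question: *How large is the downlink divergence of the full model under block-wise MRC with a finite number of candidates?* We show that it splits into a drift term and a sampling term, and that the dependence within blocks affects only the fluctuations.

### 1.1 Contributions

- We bound the downlink divergence for every dimension, block size and number of candidates (Theorem 1). The scalar case already strengthens Theorem 1 of Egger et al. (2025a) under fewer assumptions.
- Under private randomness, we give upper and lower bounds with matching leading terms (Theorem 2 and Corollary 1).
- We prove that the output of MRC satisfies a dimension-free subadditivity inequality for relative entropy, on arbitrary finite alphabets (Theorem 3).
- We show that the resulting dependence on the block size and on the size of the local updates is optimal up to a universal factor (Proposition 1).

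## 2 Preliminaries: One Round of Block-Wise MRC

**Notation.** Logarithms are natural and $D$ denotes the KL-divergence. We identify $x\in[0,1]^d$ with the product of the Bernoulli laws with parameters $x_k$, so $D(x\|r)=\sum_k D(x_k\|r_k)$. The Rényi divergence of order $\alpha\ne1$ is
$$D_\alpha(x\|r)=\frac1{\alpha-1}\sum_{k=1}^d\ln\big(x_k^\alpha r_k^{1-\alpha}+(1-x_k)^\alpha(1-r_k)^{1-\alpha}\big).$$
It tends to $D(x\|r)$ as $\alpha\to1$. We write $\operatorname{logit}x=\ln\frac{x}{1-x}$.

**MRC.** Given a prior $P$ and a posterior $Q$, draw $N\ge1$ independent candidates from $P$. Output one of them, chosen with probability proportional to its weight $Q/P$.

**Uplink and Aggregation.** Client $j\in[n]$ has a prior $p_j$ and a posterior $q_j$ in $(0,1)^d$. These are fixed, that is, we condition on everything before the uplink. The coordinates are partitioned into blocks of size at most $b$. The client sends $K$ samples $Y_{j,1},\dots,Y_{j,K}\in\{0,1\}^d$ by running MRC on every block. The federator forms
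$$\theta=\frac1n\sum_{j=1}^n\hat q_j,\qquad \hat q_j=\frac1K\sum_{\ell=1}^K Y_{j,\ell}.$$
Put $m_j=\mathbb E\hat q_j$ and $m=\mathbb E\theta$. We study $D(\theta\|r)$ for a downlink prior $r\in(0,1)^d$. BiCompFL uses $r=p_i$ for client $i$, and denotes $N$ and $K$ by $n_{\rm IS}$ and $n_{\rm UL}$.

**Randomness.** Different blocks and different indices $\ell$ always use independent randomness. Under *private randomness*, the clients are also independent, and we set $M=nK$. Under *global randomness*, the clients' candidates may be coupled, for instance identical, and we set $M=K$.

**Update Size.** Let $\beta$ be an upper bound on $|\operatorname{logit}q_{j,k}-\operatorname{logit}p_{j,k}|$ for all $j,k$. In mask training, this is the largest change of a score during one round. Define
$$\kappa=\min\{b,\;C_0(1+\beta)\},\qquad C_0=4\cdot10^5.$$
Since $\kappa\le b$, our results also apply to arbitrarily large updates.

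## 3 Theoretical Results

**Upper Bound.** We first recall the result to be improved. Let $d=1$ and $p_{\min}=\min\{p_i,1-p_i\}$. Assume $|q_j-p_j|\le\rho$, $|p_j-p_{j'}|\le\zeta$ and $p_j>\zeta$ for all $j,j'$. The bound of Egger et al. (2025a, Theorem 1), at confidence $1-\delta$, has the form
$$D(\theta\|p_i)\le\frac{2}{n\,p_{\min}}\sum_{j=1}^n\Big(\epsilon_j+\sqrt{\tfrac{\ln(2/\delta)}{2K}}+\rho+\zeta\Big)^2.\tag{1}$$
Here $\epsilon_j=O(\sqrt{\ln(2N)/N})$ bounds the MRC bias, with constants that depend on the likelihood ratios. Their printed statement places the square on $\zeta$ alone. Their proof squares the whole bracket, which is stronger for small errors, so we compare with that form.

**Theorem 1.** *Under either randomness model, with probability at least $1-\delta$, simultaneously for all $r\in(0,1)^d$,*
$$D(\theta\|r)\le D_2(m\|r)+\frac{5d+4\kappa\ln(1/\delta)}{M}.$$
*For $d=1$, the last term can be replaced by $2\ln(2/\delta)/M$. Moreover, if $|q_{j,k}-p_{j,k}|\le\rho_k$ and $|p_{j,k}-p_{i,k}|\le\zeta_k$ for all $j,k$, then*
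$$D_2(m\|p_i)\le\sum_{k=1}^d\ln\Big(1+\frac{(\rho_k+\zeta_k)^2}{p_{i,k}(1-p_{i,k})}\Big).$$

In the setting of (1), this gives, for every $N$ and for all clients at once,
$$D(\theta\|p_i)\le\frac{(\rho+\zeta)^2}{p_i(1-p_i)}+\frac{2\ln(2/\delta)}{M}.\tag{2}$$
Since $p_i(1-p_i)\ge p_{\min}/2$ and $p_{\min}\le1/2$, the bound (2) is at most (1) even after deleting every $\epsilon_j$. The condition $p_j>\zeta$ is not needed. Under private randomness, the sampling term shrinks by the factor $n/(2p_{\min})\ge n$. The bias terms disappear because each marginal of an MRC sample lies between the prior and the posterior (Lemma 3).

**Two-Sided Bound.** Let $V=\mathbb E\,D(\theta\|m)$. Then $\mathbb E\,D(\theta\|r)=D(m\|r)+V$, the sum of a drift term and a sampling term. The next theorem shows that both terms are present with high probability.

**Theorem 2.** *Assume private randomness. Fix $r\in(0,1)^d$ and $\varepsilon,\delta\in(0,1)$, and let $t=\ln(4/\delta)$. With probability at least $1-\delta$,*
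$$D_{1-\varepsilon}(m\|r)+V-\mathcal E\;\le\;D(\theta\|r)\;\le\;D_{1+\varepsilon}(m\|r)+V+\mathcal E,$$
*where*
$$\mathcal E=\frac{\sqrt{8d\kappa t}+(1+1/\varepsilon)\kappa t}{nK}.$$
*Furthermore,*
$$\frac{2}{n^2K}\sum_{j,k}m_{j,k}(1-m_{j,k})\le V\le\frac d{nK}.$$

**Corollary 1.** *Suppose in addition that all entries of $p_j,q_j,r$ lie in $[c,1-c]$ for some $c>0$, and that $t<d$. Then, with probability at least $1-\delta$,*
$$D(\theta\|r)=\Big(1+O\big(\sqrt{t/d}\big)\Big)\big(D(m\|r)+V\big),\qquad V=\Theta\Big(\frac d{nK}\Big).$$
*The implied constants depend only on $c$, and in particular not on $n,K,N$ or $b$.*

BiCompFL sends $nK$ downlink samples. In the setting of Corollary 1, their first-order cost therefore contains the term $nKV=\Theta(d)$, even if no client changes its model.

**Dependence Within a Block.** Call a distribution $\mu$ on a finite product space *$\kappa$-subadditive* if
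$$\sum_k D(\nu_k\|\mu_k)\le\kappa\,D(\nu\|\mu)\quad\text{for every distribution }\nu,$$
where subscripts denote marginals. Product distributions are $1$-subadditive, and every distribution on $b$ coordinates is $b$-subadditive. For a single block, the latter fact alone would give a sampling term of order $d\ln(1/\delta)/M$ and would not yield Corollary 1. The following theorem removes this loss.

**Theorem 3.** *Let $P$ and $Q$ be product distributions with full support on a product of $b$ finite sets. Suppose that each function $\ln(Q_k/P_k)$ takes values in an interval of length at most $\beta$. Then, for every $N\ge1$, the output law of MRC is $\min\{b,C_0(1+\beta)\}$-subadditive.*

The proof has two parts. Lemma 4 splits the coordinates into two sets, on each of which the MRC law has density at most $e^{O(1+\beta)}$ with respect to a product distribution. Lemma 2 turns such a density bound, together with a lower bound on the marginals, into a subadditivity constant that is *logarithmic* in these bounds.

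**Optimality.** Large updates do create strong dependence.

**Proposition 1.** *For every $b\ge2$, there is an instance with $d=b$, one block, identical clients, private randomness, $N=2^b$ and $\beta\le2b$, such that for all $x>0$,*
$$\liminf_{M\to\infty}\Pr\Big(M\,D(\theta\|m)>\frac{(b-1)x}{128}\Big)\ge\Pr(\chi_1^2>x).$$

Take $r=m$ in Theorem 1 and let $\delta\to0$. Since $\ln\Pr(\chi_1^2>x)\sim-x/2$, this instance rules out any value of $\kappa$ below $(b-1)/256$. For general $b$ and $\beta$, use the instance of size $\min\{b,\lfloor\beta/2\rfloor\}$. If that size is less than $2$, use instead the scalar limit $M\,D(\theta\|m)\Rightarrow\chi_1^2/2$ for identical clients, which forces $\kappa\ge1/4$. Hence the order $\min\{b,1+\beta\}$ is optimal in Theorem 1, and consequently in Theorem 3.

Under global randomness, $M=K$ cannot be replaced by $nK$. With $N=1$ and identical candidates, all clients deliver the same $K$ samples.

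## 4 Related Work

The closest work is Egger et al. (2025a), from which we take the problem and the protocol. The same authors present the framework as remote source generation in Egger et al. (2025b). Our comparison refers to the arXiv statement. Isik et al. (2024) extend the analysis of Chatterjee & Diaconis (2018) to several clients and control the uplink error once $N$ is large enough. MRC coincides with sampling importance resampling, whose bias is $O(1/N)$ (Agapiou et al., 2017). This order is attained on binary examples (Shin et al., 2026), so better bias estimates would shrink the terms $\epsilon_j$ in (1) but would not remove them.

Agrawal (2022) proves concentration of the multinomial relative entropy around its mean. Our proof of Theorem 2 follows his outline of decoupling the coordinates and then applying Hoeffding's (1963) bound to each. His decoupling uses negative association, whereas MRC coordinates can be positively correlated, as in Proposition 1.

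Approximate subadditivity was proved for the sphere by Carlen et al. (2004). Its duality with Brascamp–Lieb inequalities, such as that of Finner (1992), is due to Carlen & Cordero-Erausquin (2009). For tensorization, see Liu et al. (2017). The closely related notion of entropic independence is usually derived from correlation bounds under external fields or pinnings (Anari et al., 2021; Jain et al., 2026). Lemma 2 instead starts from a density bound, in the spirit of Holley & Stroock (1987), whose perturbation principle for log-Sobolev inequalities loses the full density ratio. Lemma 4 uses exponential tilting with a normal approximation, as in Bahadur & Ranga Rao (1960). Comparing a fraction of the coordinates with a tilted product law is an idea from conditional limit theorems (Diaconis & Freedman, 1988). We are not aware of an earlier version of Theorem 3.

## 5 Conclusion

We bounded the downlink divergence for block-wise MRC with any number of candidates, and identified its leading terms under private randomness. Three limitations remain. The constant $C_0$ is not optimized, so $\kappa=b$ is the better value at the block sizes used in current experiments. For shared candidates, we do not determine the best dependence on $n$ at a given $N$. Finally, like (1), our results concern the divergence in one round, and the lower bounds are not converses for arbitrary downlink codes.

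## A Proofs and Intermediate Results

We prove four lemmas and Theorem 3 first, and then the results on the downlink. We use the following classical facts.

- **Variational formula.** $\mathbb E_\nu f\le D(\nu\|\mu)+\ln\mathbb E_\mu e^f$, with equality for $\nu\propto e^f\mu$.
- **Hoeffding (1963, Theorem 1).** If $\bar X$ is an average of $M$ independent $[0,1]$-valued variables, then $\Pr(M\,D(\bar X\|\mathbb E\bar X)\ge z)\le2e^{-z}$.
- **Berry–Esseen** (with constant at most $1$; Shevtsova, 2010). Consider a sum of independent variables, each within $\beta$ of its mean, with total variance $\sigma^2>0$. Its probability of lying in any interval is within $2\beta/\sigma$ of that of a normal variable with the same mean and variance.
- **Sub-gamma tails** (Boucheron et al., 2013, §2.4). If $\ln\mathbb Ee^{sX}\le\frac{vs^2}{2(1-s)}$ for $0<s<1$, then $\Pr(X>\sqrt{2vt}+t)\le e^{-t}$.

### A.1 Standard Properties of Subadditivity

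The first lemma is known, and we include its proof for completeness.

**Lemma 1.** *(a) Every distribution on $b$ coordinates is $b$-subadditive. If the coordinates are split into two sets whose marginal laws are $\kappa$-subadditive, then the joint law is $2\kappa$-subadditive.*

*(b) Consider finitely many independent random vectors with $\kappa$-subadditive laws, each indexed by a subset of $[d]$. Let $Y_{\bullet k}$ collect their entries with index $k$. Then, for all real functions $f_k$,*
$$\ln\mathbb E\exp\Big(\frac1\kappa\sum_kf_k(Y_{\bullet k})\Big)\le\frac1\kappa\sum_k\ln\mathbb E\,e^{f_k(Y_{\bullet k})}.\tag{3}$$

*Proof.* Part (a) follows from data processing. For (b), call the vectors $Y^1,Y^2,\dots$, with laws $\mu^1,\mu^2,\dots$ and joint law $\mu$. For any $\nu$, the chain rule, subadditivity and convexity give
$$\kappa D(\nu\|\mu)\ge\sum_{l,k}\mathbb E_\nu D\big(\nu_{Y^l_k|Y^{<l}}\|\mu^l_k\big)\ge\sum_{l,k}\mathbb E_\nu D\big(\nu_{Y^l_k|Y^{<l}_k}\|\mu^l_k\big)=\sum_kD(\nu_{\bullet k}\|\mu_{\bullet k}).$$
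For $\nu\propto e^{\sum_kf_k/\kappa}\mu$, the left side of (3) is therefore at most $\frac1\kappa\sum_k\big(\mathbb E_\nu f_k-D(\nu_{\bullet k}\|\mu_{\bullet k})\big)$. Apply the variational formula to each term. ∎

### A.2 Perturbations of Product Distributions

**Lemma 2.** *Let $R$ be a product distribution with full support on a finite product space, and let $L\ge1$. If a distribution $\mu$ satisfies $\mu\le e^LR$ and $\mu_k\ge e^{-L}R_k$ for all $k$, then $\mu$ is $7000L$-subadditive.*

*Proof.* Let $\phi(h)=h\ln h-h+1$ and $\psi(y)=e^y-1-y$. Convex duality and Taylor's formula give
$$(h-1)y\le\phi(h)+\psi(y),\qquad\frac{(h-1)^2}{2\max\{1,h\}}\le\phi(h)\le(h-1)^2,\tag{4}$$
with equality in the first inequality at $y=\ln h$. We also have $\psi(y)=y^2\int_0^1(1-u)e^{uy}du$ and $\phi(e^y)=y^2\int_0^1ue^{uy}du$. These formulas and Jensen's inequality give
$$\psi(y)\le\tfrac12y^2e^{y_+}\ \ (y\in\mathbb R),\qquad y^2e^{y_+/3}\le3\psi(y)\ \text{ and }\ \psi(y)\le2\phi(e^y)\ \ (y\ge-1).\tag{5}$$

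Fix $\nu$ with $H=D(\nu\|\mu)<\infty$, and put $h=\nu/\mu$ and $h_k=\nu_k/\mu_k$. For a set $\mathcal A$ of coordinate–symbol pairs, define
$$\Delta(\mathcal A)=\sum_{(k,x)\in\mathcal A}\mu_k(x)\,\phi(h_k(x)).$$
The sum over all pairs is $\Delta=\sum_kD(\nu_k\|\mu_k)$. We may assume $\Delta>0$, and hence $H>0$. Since $R$ is a product and $\mu\le e^LR$,
$$\sum_kD(\nu_k\|R_k)\le H+L,\qquad\sum_kD(\mu_k\|R_k)\le L.\tag{6}$$

Call $(k,x)$ *rare* if $\mu_k(x)<R_k(x)/2$. Since $\phi(1/2)>1/7$, the rare pairs have total $R$-mass at most $7L$ by (6). The pairs with $\phi(h_k(x))>\Delta/L$ have total $\mu$-mass at most $L$. Let $\mathcal B$ be the union of these two sets of pairs, and $\mathcal G$ its complement. Then
$$\sum_{\mathcal B}R_k(x)\le9L,\qquad\sum_{\mathcal B}\mu_k(x)\le5L.\tag{7}$$

*Step 1: the pairs in $\mathcal B$.* Let $f_k(x)=\max\{\ln h_k(x),-1\}$ on $\mathcal B$, and $f_k(x)=0$ otherwise. Put
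$$F=\sum_kf_k(X_k),\qquad\Psi=\sum_k\mathbb E_\mu\psi(f_k),\qquad A=\mathbb E_\nu F-\mathbb E_\mu F=\sum_k\mathbb E_\mu[(h_k-1)f_k].$$
For $y=\max\{\ln h,-1\}$, we have $(h-1)y\ge\phi(h)$. We also have $(h-1)y\ge(e^y-1)y=\phi(e^y)+\psi(y)\ge\frac32\psi(y)$. Thus
$$\Delta(\mathcal B)\le A,\qquad\Psi\le\tfrac23A.\tag{8}$$

Let $\lambda=200L$, and let $J$ count the $k$ with $(k,X_k)\in\mathcal B$. On $\{J\le\lambda\}$, convexity and $\psi(0)=0$ give $\psi(F/\lambda)\le\frac1\lambda\sum_k\psi(f_k)$. On $\{J>\lambda\}$, use (5), $F^2\le J\sum_kf_k^2$ and $J\le e^{2J-\lambda}$ to obtain
$$\psi(F/\lambda)\le\frac{e^{-\lambda}}{2\lambda^2}\sum_kf_k^2\prod_{k'}z_{k'},\qquad z_k=\exp\Big(2\cdot\mathbf 1\{(k,X_k)\in\mathcal B\}+\frac{(f_k)_+}{\lambda}\Big)\ge1.$$
By (5) and $R_k\le e^L\mu_k$, we have $\sum_k\mathbb E_R[f_k^2z_k]\le3e^{2+L}\Psi$. Treating $y\le\lambda$ and $y>\lambda$ separately shows that $e^{y_+/\lambda}\le e+2e^{1-\lambda}\psi(y)$. With (7), this yields
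$$\prod_k\mathbb E_Rz_k\le\exp\big(9e^3L+2e^{3+L-\lambda}\Psi\big).$$
Now use $\mu\le e^LR$, independence under $R$, and $2+9e^3<200$. With $\eta=12/\lambda^2$, we get
$$\mathbb E_\mu\big[\psi(F/\lambda)\mathbf 1\{J>\lambda\}\big]\le\eta\Psi e^{\eta\Psi}.$$
Set $w=(\mathbb E_\mu F+\Psi)/\lambda$, which is at least $-1/2$ by (7). Then
$$\mathbb E_\mu e^{F/\lambda}\le1+w+\eta\Psi e^{\eta\Psi}\le e^w(1+2\eta\Psi e^{\eta\Psi})\le e^{w+3\eta\Psi}.$$
The variational formula and (8) give $A\le\lambda H+(1+36/\lambda)\Psi\le\lambda H+\frac56A$. Therefore
$$\Delta(\mathcal B)\le1200LH.\tag{9}$$

*Step 2: the pairs in $\mathcal G$ when $\Delta\ge12L$.* Fix a pair that is not rare, and abbreviate its three probabilities by $\nu,\mu,R$. By (4),
$$\begin{aligned}\mu\phi(\nu/\mu)&=R\phi(\nu/R)+\nu\ln(R/\mu)-R+\mu\\&\le2R\phi(\nu/R)+(R-\mu)^2/\mu\\&\le2R\phi(\nu/R)+4R\phi(\mu/R).\end{aligned}$$
Summing and using (6) gives $\Delta(\mathcal G)\le2H+6L\le2H+\Delta/2$. Together with (9), we obtain $\Delta\le2404LH$.

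*Step 3: the pairs in $\mathcal G$ when $\Delta<12L$.* We may assume $H<1$, since otherwise $\Delta\le12LH$. On $\mathcal G$ we have $\phi(h_k)\le\Delta/L<\phi(10)$, so $h_k\le10$. By (4),
$$(h_k-1)^2\le20\phi(h_k)\le\omega^2,\qquad\omega=\sqrt{20\Delta/L}.$$
Let $u_k=(h_k-1)/\omega$ on $\mathcal G$, and $u_k=0$ otherwise. Then $|u_k|\le1$. Since $R_k\le2\mu_k$ on $\mathcal G$, we also have $\sum_k\mathbb E_Ru_k^2\le2L$.

Put $U=\sum_k(u_k(X_k)-\mathbb E_Ru_k)$. As $\psi(y)\le y^2$ on $[-1,1]$, we have $\mathbb E_Re^{\pm U}\le e^{2L}$. Hence $\mathbb E_\mu e^{|U|}\le2e^{3L}\le e^{4L}$, and Jensen's inequality gives $\mathbb E_\mu e^{|U|/(4L)}\le e$. Apply the first inequality of (4) with $y=\sqrt H\,U/(4L)$, and use $\psi(\sqrt H\,x)\le He^{|x|}$. This gives
$$\mathbb E_\mu[(h-1)U]\le4(1+e)L\sqrt H\le15L\sqrt H.$$
The left side equals $\omega^{-1}\sum_{\mathcal G}\mu_k(x)(h_k(x)-1)^2$, which is at least $\Delta(\mathcal G)/\omega$. Thus
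$$\Delta(\mathcal G)\le\sqrt{4500L\Delta H}\le\Delta/2+2250LH.$$
Together with (9), we obtain $\Delta\le6900LH$. ∎

### A.3 The Output Law of MRC

We work in the setting of Theorem 3, and let $\gamma=1+\beta$. Define $s_k=\ln(Q_k/P_k)$ and $s(x)=\sum_ks_k(x_k)$, and write $s_A$ for the sum over a set $A$ of coordinates. Let $S_l$ be a sum of $l$ independent copies of $e^{s(X)}$ with $X\sim P$. By symmetry of the candidates, the output law is
$$\mu(x)=P(x)\,N\,\mathbb E\frac{e^{s(x)}}{e^{s(x)}+S_{N-1}}.\tag{10}$$
For real $a$, let $\Lambda(a)=\ln\mathbb E_Pe^{as}$ and $P^a=e^{as-\Lambda(a)}P$. This is a product distribution, and $\mathbb E_a$ denotes its expectation. Under $P^a$, the variable $s$ has mean $\Lambda'(a)$ and variance $\sigma_a^2=\Lambda''(a)$. Third central moments add over coordinates, so $|\Lambda'''|\le\beta\Lambda''$. Consequently,
$$\sigma_{a'}^2\le e^{\beta|a-a'|}\sigma_a^2\quad\text{for all real }a,a'.\tag{11}$$

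**Lemma 3.** *For all $a\in[0,1]$ and all $k$, we have $\mu_k\ge e^{-\beta}P^a_k$. In the Bernoulli case, the parameter of $\mu_k$ lies between those of $P_k$ and $Q_k$.*

*Proof.* By (10), $\mu_k(x)/P_k(x)=G_k(s_k(x))$, where $G_k(y)=N\,\mathbb E\frac{e^yW}{e^yW+S_{N-1}}$ and $W$ is the weight of the other coordinates under $P$. The function $G_k(y)$ is nondecreasing and $e^{-y}G_k(y)$ is nonincreasing. So all difference quotients of $\ln G_k$ lie in $[0,1]$. Comparing log-odds proves the second claim. It also follows that $\ln(\mu_k/P_k^a)$ takes values in an interval of length at most $\beta$. This function is nonnegative somewhere, which proves the first claim. ∎

**Lemma 4.** *There are $a\in[0,1]$ and a partition of the coordinates into sets $A,A'$, possibly empty, such that $\mu_A\le e^{28\gamma}P^a_A$ and $\mu_{A'}\le e^{28\gamma}P^a_{A'}$.*

*Proof.* Let $Z=e^{23\gamma}$. If $P=Q$, then $\mu=P$. If $N-1<Z$, then $\mu\le NP\le e^{28\gamma}P$. In both cases $a=0$ works. We therefore assume $P\ne Q$ and $N-1\ge Z$, so that all $\sigma_a$ are positive. For $a\in[0,1]$, put
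$$\bar a=\min\{a,1-a\},\qquad g_a(y)=e^{-ay}\min\{1,e^y\},$$
$$I(a)=a\Lambda'(a)-\Lambda(a)=\int_0^ax\Lambda''(x)\,dx,\qquad\pi(a)=\frac{e^{-I(a)}}{1+\bar a\sigma_a}.$$
Note that $e^{-|y|}\le g_a(y)\le1$, that $\pi$ is continuous, and that $\pi(a)\le\pi(0)=1$.

*Step 1: a lower estimate.* For every $a\in[0,1]$, we claim that
$$\mathbb E_P\min\{1,e^{s-\Lambda'(a)}\}=e^{-I(a)}\,\mathbb E_ag_a(s-\Lambda'(a))\ge e^{-12\gamma}\pi(a).\tag{12}$$
If $\sigma_a<12\gamma$, Jensen's inequality gives $\mathbb E_ag_a(s-\Lambda'(a))\ge e^{-\sigma_a}$, which suffices. Otherwise, let $W=\max\{12\gamma,\min\{\sigma_a,1/\bar a\}\}\le\sigma_a$, with $1/0=\infty$. On one of the intervals $[0,W]$ and $[-W,0]$, we have $g_a(y)=e^{-\bar a|y|}\ge e^{-6\gamma}$. A standard normal variable lies in $[0,x]$ with probability at least $x/3$ for $0\le x\le1$. By Berry–Esseen, $s-\Lambda'(a)$ lies in that interval with $P^a$-probability at least
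$$\frac{W/3-2\beta}{\sigma_a}\ge\frac W{6\sigma_a}\ge\frac1{6(1+\bar a\sigma_a)}.$$
This proves (12).

*Step 2: an upper estimate.* For every $a\in[0,1]$, we claim that there is a partition $A,A'$ with
$$\sup_v\mathbb E_ag_a(s_B-v)\le\frac{5\gamma}{1+\bar a\sigma_a}\quad\text{for }B\in\{A,A'\}.\tag{13}$$
If $\bar a\sigma_a\le\gamma$, any partition works because $g_a\le1$. Otherwise $\bar a>0$ and $\sigma_a>2\gamma$, so every $s_k$ has variance at most $\beta^2/4\le\sigma_a^2/16$. Add coordinates to $A$ until the variance of $s_A$ first reaches $\sigma_a^2/4$. Both parts then have standard deviation at least $\sigma_a/2$.

The superlevel sets of $g_a$ are intervals, and $\int g_a=\frac1{a(1-a)}\le2/\bar a$. Applying Berry–Esseen to each superlevel set and integrating gives
$$\mathbb E_ag_a(s_B-v)\le\frac{2/\bar a+2\beta}{\sigma_a/2}\le\frac{4\gamma}{\bar a\sigma_a}.$$
Together with $g_a\le1$, this proves (13).

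*Step 3: choice of $a$.* If $(N-1)\pi(1)\ge Z$, take $a=1$. Otherwise, by continuity, take $a\in[0,1)$ with $(N-1)\pi(a)=Z$. Let $N_0=\lceil Z/\pi(a)\rceil\le N-1$. Then
$$Z\le N_0\pi(a)\le2Z,\qquad(N-1)\,\mathbb ES_{N-1}^{-a}\le N_0\,\mathbb ES_{N_0}^{-a}.$$
For $a<1$, the last inequality is an equality because $N_0=N-1$. For $a=1$, it follows from Jensen's inequality, since a sample mean is the average of the means of all subsamples of size $N_0$.

Take the partition from Step 2. Bound the fraction in (10) by
$$\min\{1,e^s/S_{N-1}\}=e^{as}S_{N-1}^{-a}\,g_a(s-\ln S_{N-1}).$$
Sum over the coordinates in $A'$, and apply (13) conditionally on $S_{N-1}$. With $\xi=a(\Lambda'(a)-\ln S_{N_0})$, this gives
$$\frac{\mu_A}{P^a_A}\le\frac{5\gamma Ne^{\Lambda(a)}}{1+\bar a\sigma_a}\,\mathbb ES_{N-1}^{-a}\le10\gamma N_0\pi(a)\,\mathbb Ee^\xi\le20\gamma Z\,\mathbb Ee^\xi.$$
The same bound holds for $A'$. Since $60\gamma\le e^{5\gamma}$, it remains to prove $\mathbb Ee^\xi\le3$. This is trivial for $a=0$, so let $a>0$.

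*Step 4: growth of $\pi$ below $a$.* For $\tau\in[0,a)$, put $z=a(\Lambda'(a)-\Lambda'(\tau))$. We claim that
$$\pi(\tau)\ge e^{-7\gamma}(1+z)\,\pi(a).\tag{14}$$
Every point of $[\tau,a]$ lies in a subinterval of length $(a-\tau)/\gamma$, on which $\Lambda''$ varies by a factor of at most $e$, by (11). So the probability density proportional to $\Lambda''$ on $[\tau,a]$ is at most $e\gamma/(a-\tau)$. Its mean is therefore at least $\tau+\frac{a-\tau}{2e\gamma}\ge\frac a{6\gamma}$. It follows that $I(a)-I(\tau)\ge z/(6\gamma)$, and hence
$$e^{I(a)-I(\tau)}\ge\Big(1+\frac z{12\gamma}\Big)^2\ge\frac{(1+z)^2}{144\gamma^2}.$$
Next, $\bar\tau\le2\tau(1-\tau)\le2\bar a+2a(a-\tau)$. By (11), we have $\sigma_\tau\le e^{\beta/2}\sigma_a$ and
$$z\ge e^{-\beta}a(a-\tau)\sigma_\tau^2\ge e^{-\beta}\big(a(a-\tau)\sigma_\tau\big)^2.$$
Thus
$$1+\bar\tau\sigma_\tau\le1+2e^{\beta/2}(\bar a\sigma_a+\sqrt z)\le4e^{\gamma/2}(1+\bar a\sigma_a)(1+z).$$
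Since $576\gamma^2e^{\gamma/2}\le e^{7\gamma}$ for $\gamma\ge1$, the claim (14) follows.

*Step 5: the tail of $\xi$.* Let $z_0=a(\Lambda'(a)-\Lambda'(0))$ and $\lambda=e^{4\gamma}/2$. Every $z\in(0,z_0]$ corresponds to some $\tau$ as in Step 4. Use Markov's inequality, the bound $1-e^{-x}\ge\frac12\min\{1,x\}$, and then (12) and (14):
$$\Pr(\xi\ge z)=\Pr\big(S_{N_0}\le e^{\Lambda'(\tau)}\big)\le e\Big(\mathbb E_P\exp\big(-e^{s-\Lambda'(\tau)}\big)\Big)^{N_0}\le e^{1-\lambda(1+z)}\le e^{-\lambda z}.$$
Consequently,
$$\mathbb E[e^\xi\mathbf 1\{\xi\le z_0\}]\le1+\int_0^{z_0}e^{(1-\lambda)z}dz\le2.$$
For the remaining event, bound $S_{N_0}$ below by its first summand. Taylor's formula, (11) and $z_0\ge a^2e^{-\beta}\sigma_0^2$ give
$$\ln\mathbb Ee^{2\xi}\le2z_0+\Lambda(-2a)+2a\Lambda'(0)\le2z_0+2a^2e^{2\beta}\sigma_0^2\le2z_0(1+e^{3\beta}).$$
By Cauchy–Schwarz,
$$\mathbb E[e^\xi\mathbf 1\{\xi>z_0\}]\le\exp\big(z_0(1+e^{3\beta}-\lambda/2)\big)\le1.$$
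Hence $\mathbb Ee^\xi\le3$. ∎

**Proof of Theorem 3.** By Lemmas 3 and 4, both $\mu_A$ and $\mu_{A'}$ satisfy the hypotheses of Lemma 2 with $L=28\gamma$. By Lemma 1(a), $\mu$ is subadditive with constant $2\cdot7000\cdot28\gamma\le C_0(1+\beta)$, and also with constant $b$. ∎

### A.4 The Downlink Divergence

For a Bernoulli coordinate, the two values of the log-weight differ by $|\operatorname{logit}q_{j,k}-\operatorname{logit}p_{j,k}|\le\beta$. By Theorem 3, every block of every sample has a $\kappa$-subadditive law. Under private randomness, (3) therefore holds with $Y_{\bullet k}=(Y_{j,\ell,k})_{j,\ell}$.

**Proof of Theorem 1.** First assume private randomness, and let $T_k=M\,D(\theta_k\|m_k)$. Hoeffding's bound gives $\Pr(T_k\ge z)\le2e^{-z}$, and hence $\mathbb Ee^{T_k/2}\le3$. By (3),
$$\mathbb E\exp\Big(\frac{M\,D(\theta\|m)}{2\kappa}\Big)\le3^{d/\kappa}.\tag{15}$$
Under global randomness, the case $n=1$ of (15) applies to each client. Joint convexity gives $D(\theta\|m)\le\frac1n\sum_jD(\hat q_j\|m_j)$. By convexity of the exponential, (15) then holds with $M=K$.

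In both models, Markov's inequality shows that, with probability at least $1-\delta$,
$$M\,D(\theta\|m)\le2d\ln3+2\kappa\ln(1/\delta).$$
For $d=1$, Hoeffding's bound gives $M\,D(\theta\|m)\le\ln(2/\delta)$ instead. It applies under global randomness because $\theta$ is then an average of $K$ independent $[0,1]$-valued variables.

Define $u_k(1)=\ln\frac{m_k}{r_k}$ and $u_k(0)=\ln\frac{1-m_k}{1-r_k}$. Then
$$D(\theta\|r)=D(\theta\|m)+U,\qquad U=\sum_k\big(\theta_ku_k(1)+(1-\theta_k)u_k(0)\big).\tag{16}$$
The variational formula gives $U\le D(\theta\|m)+D_2(m\|r)$ for every $r$. Since $4\ln3<5$, the first two claims follow. For the last claim, note that
$$D_2(m\|r)=\sum_k\ln\Big(1+\frac{(m_k-r_k)^2}{r_k(1-r_k)}\Big).$$
Lemma 3 gives $|m_{j,k}-p_{j,k}|\le\rho_k$, and so $|m_k-p_{i,k}|\le\rho_k+\zeta_k$. ∎

**Proof of Theorem 2.** We control the two terms of (16). The tail bound on $T_k$ gives $\mathbb ET_k^l\le2\,l!$ for integers $l\ge1$. Expanding the exponential yields
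$$\ln\mathbb Ee^{s(T_k-\mathbb ET_k)}\le\frac{2s^2}{1-|s|}\quad\text{for }|s|<1.$$
By (3), both of the variables $\pm\frac M\kappa(D(\theta\|m)-V)$ satisfy the sub-gamma condition with $v=4d/\kappa$. Hence, with probability at least $1-2e^{-t}$,
$$|D(\theta\|m)-V|\le\frac{\sqrt{8d\kappa t}+\kappa t}M.$$

Next, $MU=\sum_k\sum_{j,\ell}u_k(Y_{j,\ell,k})$. For $s=\pm\varepsilon$, use (3), independence over $(j,\ell)$ and concavity of the logarithm:
$$\ln\mathbb Ee^{sMU/\kappa}\le\frac1\kappa\sum_{k,j,\ell}\ln\mathbb Ee^{su_k(Y_{j,\ell,k})}\le\frac M\kappa\sum_k\ln\mathbb E_{{\rm Ber}(m_k)}e^{su_k}=\frac{sM}\kappa D_{1+s}(m\|r).$$
By Markov's inequality, with probability at least $1-2e^{-t}$,
$$D_{1-\varepsilon}(m\|r)-\frac{\kappa t}{\varepsilon M}\le U\le D_{1+\varepsilon}(m\|r)+\frac{\kappa t}{\varepsilon M}.$$
A union bound proves the two-sided estimate. The bounds on $V$ follow by taking expectations in
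$$2(\theta_k-m_k)^2\le D(\theta_k\|m_k)\le\frac{(\theta_k-m_k)^2}{m_k(1-m_k)},$$
because $\operatorname{Var}\theta_k=\frac1{n^2K}\sum_jm_{j,k}(1-m_{j,k})\le\frac{m_k(1-m_k)}{nK}$. ∎

**Proof of Corollary 1.** By Lemma 3, all $m_{j,k}$ lie in $[c,1-c]$, so $V\ge2c(1-c)d/M$. We may take $\beta=2\ln(1/c)$, so $\kappa$ is bounded in terms of $c$. With $\varepsilon=\sqrt{t/d}$, we obtain $\mathcal E=O(\varepsilon V)$. Hoeffding's lemma applied to each $u_k$, followed by Pinsker's inequality, gives
$$|D_{1\pm\varepsilon}(m\|r)-D(m\|r)|\le\frac\varepsilon8\sum_k(\operatorname{logit}m_k-\operatorname{logit}r_k)^2\le\frac{\varepsilon\,D(m\|r)}{16c^2(1-c)^2}.$$
Insert these estimates into Theorem 2. ∎

**Proof of Proposition 1.** Give the first coordinate the prior $1/N$, and a posterior whose odds are $6^b$ times the prior odds. Give each of the other $b-1$ coordinates the prior $1/2$ and the posterior $3/4$, and call the resulting product laws $P'$ and $Q'$. We may take $\beta=b\ln6\le2b$.

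With probability $(1-1/N)^N\ge1/4$, no candidate has first coordinate $1$. The selection is then MRC for $(P',Q')$. All weights $w=Q'/P'$ are at most $N$. By (10) and Jensen's inequality, the output law on these coordinates is at least $\frac{Nw}{w+N-1}P'\ge Q'/2$.

With probability $(1-1/N)^{N-1}\ge1/4$, exactly one candidate has first coordinate $1$. Its weight is at least $6^b/3^{b-1}\ge N$ times that of any other candidate. It is thus selected with probability at least $1/2$, whatever the remaining entries are. Its own remaining entries have law $P'$.

Hence the law of the last $b-1$ output coordinates is at least $(P'+Q')/8$ pointwise. The means of their sum under $P'$ and $Q'$ differ by $(b-1)/4$, so this sum has variance at least $(b-1)^2/256$ under the output law. By Pinsker's inequality and Cauchy–Schwarz,
$$M\,D(\theta\|m)\ge\frac2{b-1}\Big(\sqrt M\sum_{k=2}^b(\theta_k-m_k)\Big)^2.$$
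The central limit theorem for the $M$ independent and identically distributed samples completes the proof. ∎
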